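# When Does the Search for Fairness Multipliers Have a Root?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classifiers are often trained by penalizing a smooth surrogate and tuning its multipliers until the true disparity vanishes. We ask when such multipliers must exist. For the log-sigmoid sum and related cross-entropy surrogates, with multipliers of either sign and their infinite limits allowed, the answer depends only on the numbers of classes and constraints. A root is guaranteed if and only if the number of classes is a prime power or, for a single constraint, twice a prime power. Binary problems therefore always have one, however loose the surrogate. For deep networks with $k$ constraints, it is attained by averaging the logits of $k+1$ global minimizers. The converse follows from a universality theorem: as functions of the multipliers, the scores of ordinary softmax regression are essentially arbitrary, apart from one symmetry. The same theorem shows that black-box tuning needs exponentially many training runs. Finally, we prove that the ridge-regularized linear relaxation has a root for every number of classes.

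## 1 Introduction

Classifiers used in hiring, lending and criminal justice are often required to treat protected groups alike. Criteria such as *demographic parity* and *equality of opportunity* compare rates of decisions, which are discontinuous in the model parameters. Training therefore replaces them with smooth surrogates, and a model can satisfy the surrogate while remaining unfair [13].

Bendekgey & Sudderth [6] respond by ignoring the value of the surrogate. They vary its Lagrange multiplier, retrain, and monitor the true disparity. They also observe that this search may have no root, since some surrogates make the Lagrangian unbounded before fairness is reached. Their *log-sigmoid sum* cannot degenerate, and it reaches the target when its upper bound on the disparity is feasible. Feasibility is a strong assumption, however. For two-sided constraints it never holds (Sec. 2.1).

We ask whether the search has a root without this assumption, and give a complete answer. With $C$ classes and $k$ constraints, call the pair $(C,k)$ **solvable** if

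$$C\text{ is a prime power,}\qquad\text{or}\qquad k=1\text{ and }C\text{ is twice a prime power.}$$

For solvable pairs, a root exists for every distribution and every compact model class that treats the labels symmetrically (Theorem 1). For all other pairs, there is a finite data set on which softmax regression is far from fair at every multiplier (Theorem 6). Thus demographic parity among three groups can always be reached with nine or eleven classes, but not with ten.

The arithmetic comes from known results on the degrees of symmetric maps [3, 4]. Our main contribution is to show that surrogate training has this symmetry and *no other structure* (Theorem 3). A few rare examples can make the solution of a convex problem compute a deep network whose inputs are the multipliers. The linear relaxation does have extra structure, which we use to remove the arithmetic condition (Theorem 7). All proofs are in the supplement.

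## 2 Background: Multiplier Search

Let $(x,s,y)$ be drawn from any distribution, such as that of a training set, with finitely many groups $s$ and labels $y\in\{0,\dots,C-1\}$. Each *cell* $a=(s,y)$ has probability $p_a>0$. Scores $f(x)$ take values in $W=\{u\in\mathbb R^C:\sum_iu_i=0\}$. We write $\sigma$ for the softmax and $\ell_i(u)=-\log\sigma(u)_i$.

A *rule* $h$ maps $x$ to a distribution over classes. It *follows* $f$ if $h(x)$ is almost surely supported on $\arg\max_if_i(x)$, so that it randomizes only at exact ties.

A fairness criterion consists of mean-zero functions $w_1,\dots,w_k$ of the cell. The true disparity of $h$ is

$$\Delta(h)=\big(\mathbb E[w_j(s,y)\,h(x)]\big)_{j=1}^k\in W^k,$$

and $h$ is *fair* if $\Delta(h)=0$. Demographic parity among groups $0,\dots,k$ takes

$$w_j=\frac{1_{\{s=j\}}}{P(s=j)}-\frac{1_{\{s=0\}}}{P(s=0)}.$$

Equality of opportunity and equalized odds condition these comparisons on the label. We assume that the $w_j$ and the $C$ label indicators are linearly independent, as they are for all three criteria.

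When $C=2$, we identify a score or multiplier $u\in W$ with the scalar $u_1-u_0$, and report disparities as gaps in acceptance rates.

### 2.1 Reweighting Surrogates

Multipliers $\lambda\in W^k$ may point in any direction. We set

$$v=\frac{\lambda}{1+\|\lambda\|},\qquad v_0=1-\|v\|,$$

and let $v$ range over the closed unit ball $B\subset W^k$. Its boundary $\partial B$ represents infinite multipliers. A permutation $\pi$ of the classes acts on $W$ and on $B$.

A *reweighting surrogate* minimizes

$$J_v(\theta)=\mathbb E\sum_ic_i(v,s,y)\,\ell_i(f_\theta(x))+v_0\,\Omega(\theta),\qquad c=v_0e_y-\sum_{j=1}^kw_jv_j+m(v,s,y)\mathbf 1. \tag{1}$$

Here $\Omega$ is a regularizer. The scalar offset $m$ is continuous in $v$, is permutation invariant on $\partial B$, and makes every $c_i$ non-negative. Theorems 1–6 hold for every such offset.

**Log-sigmoid sums.** Take $m=\sum_j\max_i(w_jv_{ji})$. For two classes and one constraint, $J_v/v_0$ is the log-sigmoid sum Lagrangian of [6]. Negating the multiplier exchanges the two groups.

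**Log-sigmoid differences.** Take the smallest admissible $m$. For two classes, this gives the log-sigmoid difference of [6] for as long as its example weights are non-negative. Beyond that point it relabels examples, as in the reductions approach [1].

**Feasibility.** A convex upper bound $g(r)\ge1_{\{r>0\}}$ gives the disparity bound $\mathbb E[g(f)\mid s=1]+\mathbb E[g(-f)\mid s=0]-1$. Since $g(r)+g(-r)\ge2$, this bound and the one with the groups exchanged add to at least 2. They cannot both be below 1. Lohaus et al. [13] raise a similar objection.

### 2.2 Other Related Work

**Lagrangian Games.** Agarwal et al. [1] obtain fair randomized classifiers from an oracle that minimizes the weighted 0-1 loss. Cotter et al. [7] allow surrogates, but their feasibility guarantee depends on the surrogate constraints being feasible. We make neither assumption.

**Tight Surrogates.** Non-convex approximations of the indicator control the true disparity when few scores lie near the decision boundary [11, 12, 19]. Our existence results require no closeness between the surrogate and the disparity.

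**Consistency.** Recent work studies the calibration of fairness-aware losses [16] and the form of optimal multiclass fair classifiers [21]. Our question arises when the model cannot represent these optima.

**Irregular Paths.** Nachum & Jiang [15] show that predictions can vary non-monotonically with the fairness slack. Theorem 4 determines how irregular the dependence on the multipliers can be.

## 3 Roots from Symmetry

At infinite multipliers the predictive loss drops out of Eq. (1), so permuting the multipliers permutes the trained scores. We call a map on $B$ *boundary-symmetric* if it is continuous and $\Psi(\pi v)=\pi\Psi(v)$ for all $\pi$ and all $v\in\partial B$.

### 3.1 Existence

We assume that $\theta$ ranges over a compact metric space $\Theta$, that $\Omega$ and $f_\theta(x)$ are continuous in $\theta$, and that $\mathbb E\sup_\theta\|f_\theta(x)\|<\infty$. We also assume that the set of score functions is closed under permuting the classes. Neural networks with bounded weights and inputs qualify.

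**Theorem 1** (Existence of a root). *Let $(C,k)$ be solvable. There is a $v\in B$ such that a fair rule follows some convex combination of the scores of global minimizers of $J_v$. The number of minimizers needed is at most:*

*(1) one, if $\Theta$ and $\Omega$ are convex and $f_\theta$ is affine in $\theta$;*

*(2) $k+1$, if $C=2$;*

*(3) $C!\,(k(C-1)+1)$ in general.*

For example, consider binary logistic regression with $\Theta$ a ball around the origin and an optional ridge penalty. Suppose the $k+1$ vectors $\mathbb E[(2y-1)x]$ and $\mathbb E[w_jx]$ are linearly independent. Then $\nabla J_v(0)\ne0$, so $\theta=0$ is never a minimizer. If hyperplanes through the origin have probability zero, the root is a single deterministic classifier that meets all $k$ constraints exactly.

### 3.2 Accuracy at a Root

Exact fairness in Theorem 1 does not depend on the quality of the model. Accuracy does, and a standard calibration argument [22] controls it. Let $n(v)=\mathbb E\sum_ic_i$. Let $\delta$ be the amount by which $\mathbb E\sum_ic_i\ell_i(f)$ exceeds its infimum over all measurable scores, and put $\xi=\sqrt{2n(v)\delta}$.

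**Theorem 2** (Accuracy). *If a fair rule $h$ follows $f$, then every fair rule $h'$ satisfies*

$$v_0\big(\mathrm{acc}(h')-\mathrm{acc}(h)\big)\le\xi.$$

*If, in addition, every vector of norm $\kappa$ in $W^k$ is the disparity of some rule, then $v_0\ge(\kappa-\xi)/(1+\kappa)$.*

A root with $\xi\ll\kappa$ therefore has finite multipliers and nearly optimal accuracy. By convexity, the $\delta$ of a logit average is at most the average $\delta$ of its members.

**Related Work: SearchFair.** Lohaus et al. [13] find a root for one constraint and a strongly convex objective, given two multipliers with disparities of opposite sign. For the surrogates of Eq. (1), Theorem 1 needs no such pair and allows many constraints. Its binary case is a relative of the ham sandwich theorem [17], in which the separating function must come from training.

## 4 Symmetry Is the Only Constraint

In this section the model is softmax regression, $f(x)=\theta^Tx+b$, with any fixed ridge coefficient $\rho\ge0$ on $\theta$. We fix rational cell probabilities under which all labels are equally frequent.

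### 4.1 Universality

**Theorem 3** (Universality). *For each cell $a$, let $\varphi_{a,1},\dots,\varphi_{a,T}:B\to W$ be boundary-symmetric. For every $\epsilon>0$, there are a finite data set with the given cell probabilities and a scale $\eta>0$ such that:*

*(1) every $J_v$ has a unique minimizer, with score $f_v$;*

*(2) at least a fraction $1-\epsilon$ of cell $a$ is divided equally among points $x_{a,1},\dots,x_{a,T}$;*

*(3) $\|f_v(x_{a,l})/\eta-\varphi_{a,l}(v)\|_\infty\le\epsilon$ for all $a$, $l$ and $v\in B$;*

*(4) some linear classifier labels all the points $x_{a,l}$ correctly.*

**Related Work: Outliers and Excess Demand.** Rare points with large features are known to mislead convex losses [14] and fairness surrogates [6]. Theorem 3 shows that they can program the entire solution path. We borrow the form of the statement from economics, where the Sonnenschein–Mantel–Debreu theorem shows that excess demand is an essentially arbitrary function of prices [8].

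### 4.2 Binary Classification

**Theorem 4** (Arbitrary rates). *Let $C=2$. For each cell, let $r_a:B\to[0,1]$ be continuous, with $r_a(-v)=1-r_a(v)$ on $\partial B$. For every $\epsilon>0$ there is a finite data set on which, for all $a$ and $v$, every rule following $f_v$ accepts a fraction of cell $a$ within $\epsilon$ of $r_a(v)$.*

**The Sign Can Be Wrong.** Take one constraint comparing two groups. Give one group a rate that is 1 for $\lambda\ge0$ and 0 for $\lambda\le-1$, and give the other group the complementary rate. The disparity is then at least $1-2\epsilon$ for every $\lambda\ge0$. A root exists by Theorem 1, but it can be reached only by penalizing acceptances in the *disadvantaged* group. Searching over both signs is therefore necessary.

**Tuning Can Be Expensive.** Grid search is exponential in $k$, and [6] suggests dual ascent as a replacement. Call a tuner *black-box* if it adaptively chooses multipliers and sees only the trained model's acceptance rate in each cell, up to an adversarial error $\tau>0$. Grid search, dual ascent and Bayesian optimization on these rates all have this form.

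**Theorem 5** (Training runs). *There is an absolute constant $\epsilon_1>0$ such that the following holds for every $\tau>0$. For binary demographic parity among $k+1$ groups, a randomized black-box tuner needs $2^{\Omega(k)}$ runs in the worst case to find, with probability at least $1/2$, multipliers at which all disparities have magnitude at most $\epsilon_1$. This holds even if the rates are within $\tau$ of an $O(1)$-Lipschitz function of $\lambda$ in the sup norm.*

### 4.3 Problems Without a Root

**Theorem 6** (Non-existence). *Suppose $(C,k)$ is not solvable, and consider demographic parity among $k+1$ groups. For every $\epsilon>0$ there is a finite data set on which every $J_v$ has a unique minimizer and the following hold.*

*(1) For every $v\in B$ and every rule following $f_v$, the predictions of some two groups are at total variation distance at least $1/k-\epsilon$.*

*(2) Some linear classifier has error at most $\epsilon$, and all such distances at most $\epsilon$.*

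With twelve classes and two groups, for instance, every choice of multipliers can give the groups almost disjoint sets of predictions.

**Related Work: Fair Division.** Avvakumov & Karasev [2] found a prime-power dichotomy for envy-free division using mapping degrees. We use the degree-zero maps subsequently constructed in [3, 4]. In fair division, such a map can be written directly into the players' preferences. Here it must arise from convex training, which is what Theorem 3 provides.

## 5 The Linear Relaxation

The linear relaxation [20] is the most prone to degeneracy in [6]. With a ridge penalty on all weights, it has the broadest guarantee of a root. Let $f=\theta^Tx$ with $\theta\in W^d$ and $\mathbb E\|x\|<\infty$. For $\rho>0$, let $\theta(\lambda)$ minimize

$$\mathbb E\,\ell_y(f(x))+\frac\rho2\|\theta\|^2+\sum_j\big\langle\lambda_j,\mathbb E[w_jf(x)]\big\rangle. \tag{2}$$

**Theorem 7** (Any number of classes). *The rescaled scores $g_v(x)=\rho v_0\,\theta(\lambda)^Tx$ extend continuously to $v\in B$. For every $C$ and $k$, a fair rule follows $g_v$ for some $v\in B$.*

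If the vectors $\mathbb E[w_jx]$ are linearly independent, the limiting weights on $\partial B$ are non-zero. The extra structure is that two classes with equal multipliers merge, at infinity, into one class of a smaller problem of the same type. This lets us compute the parity of the degree by induction on $C$.

## 6 Discussion

For reweighting surrogates, the guarantee of a root comes from label symmetry and does not require a tight or feasible relaxation. Because softmax regression can realize any behavior compatible with that symmetry, the guarantee holds exactly for the solvable pairs.

**Limitations.** Our results concern global minimizers on the training distribution, and we report no experiments. For a poor model, the root may lie at infinity, randomize at ties, or be inaccurate. For non-convex models we need an ensemble, and we do not know whether our bounds on its size are tight. The data sets of Sec. 4 are worst cases with widely separated feature scales. They show that stronger guarantees need assumptions on the data, but say nothing about how often such failures occur.

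# Supplement

## A Three Lemmas

We use the following published facts. A map is *equivariant* if it commutes with the group action.

* **(F1)** If a finite $p$-group acts orthogonally on a sphere, the degree of an equivariant self-map is congruent modulo $p$ to the degree of its restriction to the fixed subsphere. The latter is taken to be 1 if there are no fixed points [9].
* **(F2)** If $C$ is not a prime power, the unit sphere of $W^2$ has a permutation-equivariant self-map of degree zero [3, Lemma 10].
* **(F3)** The unit sphere of $W$ has such a map if and only if $C$ is neither a prime power nor twice a prime power [4, Theorem 1.4].

**Lemma 1.** *Every boundary-symmetric $\Psi:B\to W^k$ has a zero if and only if $(C,k)$ is solvable.*

**Proof.** A self-map of $\partial B$ extends to a map $B\to\partial B$ exactly when it has degree zero [10]. So a zero-free $\Psi$ exists exactly when $\partial B$ has an equivariant self-map of degree zero. For $k=1$, apply (F3).

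Let $k\ge2$. If $C$ is a power of a prime $p$, the cyclic shifts form a $p$-group that fixes no non-zero vector of $W^k$. The degree is then 1 modulo $p$ by (F1). Otherwise, take $G$ from (F2) and use its suspension $(u,u')\mapsto(\|u\|G(u/\|u\|),u')$ on $W^2\times W^{k-2}$. This map is equivariant and has degree zero. $\square$

**Lemma 2.** *Suppose $f^N\to f$ pointwise, $\tau_N\to\infty$, and the vectors $\beta_N\in\mathbb R^C$ are bounded. If each rule $h^N=\sigma(\beta_N+\tau_Nf^N)$ is fair, then a fair rule follows $f$.*

**Proof.** A subsequence of $h^N$ converges weakly in $L^2$ to a rule $h$. This rule is fair because $\Delta$ is bounded and linear. On the set where $f_i<\max f$, we have $h_i^N\to0$ pointwise, so $h_i=0$ there almost surely. $\square$

**Lemma 3.** *Let $G(v,t,\theta)$ be jointly continuous and convex in $\theta\in\mathbb R^D$, where $v\in B$ and $t$ is a Euclidean parameter. Suppose each $G(v,0,\cdot)$ has a unique minimizer $\theta(v)$. Then $\theta(v)$ is continuous. As $t\to0$, minimizers of $G(v,t,\cdot)$ exist and converge to $\theta(v)$ uniformly in $v$.*

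**Proof.** Fix $v$ and a ball centered at $\theta(v)$. The minimum of $G(v,0,\cdot)$ on its surface exceeds the value at its center. This remains true for all $(v',t)$ near $(v,0)$. By convexity, the minimizers of $G(v',t,\cdot)$ then exist and lie in the ball. Compactness of $B$ gives uniformity. $\square$

## B Existence and Accuracy

**Proof of Theorem 1.** For each $N$, take a permutation-invariant triangulation of $B$ with simplices of diameter at most $1/N$. One is obtained by repeated barycentric subdivision of the sup-norm ball of $W^k$, transported radially to $B$.

We assign a score function $F_N(z)$ to each vertex $z$. At an interior vertex, use any minimizer of $J_z$. On the boundary, $J_z$ depends only on the score and satisfies $J_{\pi z}(\pi f)=J_z(f)$. Choose one vertex $z$ from each boundary orbit, together with a minimizing score $f$. Let $F_N(z)$ be the average of $\pi f$ over the permutations that fix $z$, and set $F_N(\pi z)=\pi F_N(z)$.

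This assignment is well defined, and each vertex carries an average of at most $C!$ of its own minimizers. When $C=2$, the transposition fixes no boundary point, so each vertex carries one minimizer.

Extend $F_N$ by barycentric interpolation. The map $v\mapsto\Delta(\sigma(NF_N(v)))$ is boundary-symmetric, so it has a zero $v^N$ by Lemma 1. A simplex has at most $k(C-1)+1$ vertices. Hence $F_N(v^N)$ combines at most the number of scores stated in (2) or (3), each of which minimizes $J_z$ for some $z$ within $1/N$ of $v^N$.

Pass to a subsequence along which $v^N\to v$ and all the parameters and combination weights converge. By dominated convergence, $J$ is jointly continuous, so the limiting parameters minimize $J_v$. The combined scores converge pointwise, and Lemma 2 gives a fair rule following the limit. In case (1), a convex combination of minimizers is itself a minimizer. $\square$

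**Proof of Theorem 2.** Write $\mathbb E[c\mid x]=M(x)q(x)$, with $M\ge0$ and $q$ a probability vector. Then $\mathbb EM=n(v)$ and $\delta=\mathbb E[M\,\mathrm{KL}(q\,\|\,\sigma(f))]$. Since $h$ follows $f$, Pinsker's inequality gives

$$\max_iq_i-\langle h,q\rangle\le\|q-\sigma(f)\|_1\le\sqrt{2\,\mathrm{KL}(q\,\|\,\sigma(f))}.$$

Multiply by $M$, take expectations, and apply Cauchy–Schwarz. Using $\Delta(h)=0$, every rule $h'$ satisfies

$$v_0\big(\mathrm{acc}(h')-\mathrm{acc}(h)\big)-\langle v,\Delta(h')\rangle=\mathbb E\langle h'-h,c\rangle\le\xi.$$

Taking $h'$ fair proves the first claim. The second is immediate if $v=0$. Otherwise, choose $\Delta(h')=-\kappa v/\|v\|$ to obtain $-v_0+\kappa(1-v_0)\le\xi$. $\square$

## C Universality and Its Consequences

Throughout this section, the weights $c$ are computed from the prescribed cell probabilities. For $u\in\mathbb R^C$, let $\overline u$ be the average of its coordinates. Products and exponentials of vectors are coordinatewise.

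The function $H(u)=\log\overline{e^u}$ is strictly convex on $W$, and there it satisfies

$$H(u)=\frac{\|u\|^2}{2C}+O(\|u\|^3),\qquad\nabla H(u)=\sigma(u)-\frac{\mathbf 1}C=\frac uC+O(\|u\|^2). \tag{3}$$

Up to a constant, an example in cell $a=(s,y)$ with score $u$ has loss

$$n_a(v)H(u)-\langle q_a(v),u\rangle,\qquad n_a=\sum_ic_i,\qquad q_a=v_0\Big(e_y-\frac{\mathbf 1}C\Big)-\sum_jw_jv_j.$$

Equal label frequencies and $\mathbb Ew_j=0$ give $\sum_ap_aq_a=0$. Also $n(v)=\sum_ap_an_a>0$. Otherwise every $q_a$ would vanish, and linear independence would force both $v_0=0$ and $v=0$.

A *neutral point* at $x$ carries mass $p_a$ in each cell $a$. It contributes $n(v)H(\theta^Tx)$ to the objective.

A *gadget* is a finite weighted data set whose objective $G_v(\theta)$, with no ridge or intercept, is strictly convex and has a minimizer $\theta(v)\in W^d$ for every $v$. Let $\mathcal V$ be the uniform closure of the functions $v\mapsto\theta(v)^Tx$, over all gadgets and all vectors $x$. These functions are continuous by Lemma 3. Placing two gadgets on disjoint coordinates shows that $\mathcal V$ is a vector space.

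**Lemma 4.** *$\mathcal V$ contains every boundary-symmetric map $B\to W$.*

**Proof.** *Step 1: inputs.* In one dimension, place masses $p_a(1+t\zeta_a)$ at $x=1$, for some numbers $\zeta_a$. By Lemma 3, this is a gadget for small $t$, and $\theta\to0$ uniformly as $t\to0$. Stationarity reads

$$(n+O(t))\,\nabla H(\theta)=t\sum_ap_a\zeta_aq_a.$$

By Eq. (3), $\theta/(Ct)\to\sum_ap_a\zeta_aq_a/n$ uniformly. Linear independence lets us prescribe all the moments $\mathbb E[\zeta w_j]$ and $\mathbb E[\zeta1_{\{y=i\}}]$. Put $z_j=v_j/n(v)$ for $0\le j\le k$. Then $\mathcal V$ contains $z_1,\dots,z_k$, and it contains $z_0u$ for every $u\in W$.

*Step 2: softmax gates.* Given a gadget and a vector $x$, add a coordinate with weight $\theta'$. Add a neutral point at $(0,1)$, and a neutral point scaled by $t>0$ at $(x,1)$. The objective becomes

$$G_v(\theta)+n(v)\big[H(\theta')+tH(\theta^Tx+\theta')\big].$$

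By Lemma 3, this is a gadget for small $t$, and its minimizer tends uniformly to $(\theta(v),0)$. Stationarity in $\theta'$ gives $\nabla H(\theta')=-t\nabla H(\theta^Tx+\theta')$. By Eq. (3), $-\theta'/(Ct)\to\nabla H(\theta(v)^Tx)$ uniformly. Since $\nabla H$ is Lipschitz, $\varphi\in\mathcal V$ implies $\nabla H(\varphi)\in\mathcal V$.

*Step 3: products.* Define $\varphi*\psi=\varphi\psi-\overline{\varphi\psi}\,\mathbf 1$. For $\varphi\in\mathcal V$, expanding the softmax gives

$$C\,\nabla H(t\varphi)=t\varphi+\frac{t^2}2\,\varphi*\varphi+\frac{t^3}6\Big[(\varphi*\varphi)*\varphi-2\,\overline{\varphi^2}\,\varphi\Big]+O(t^4),$$

uniformly on $B$. Each coefficient lies in the closed vector space $\mathcal V$. Polarizing the second shows that $\mathcal V$ is closed under $*$. The third then gives $\overline{\varphi^2}\varphi\in\mathcal V$. Replacing $\varphi$ by $\varphi+t\psi$ with $\psi\in\mathcal V$ and taking the linear coefficient yields

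$$\overline{\varphi^2}\,\psi+2\,\overline{\varphi\psi}\,\varphi\in\mathcal V.$$

We also have

$$(\varphi*\varphi)*\psi-(\varphi*\psi)*\varphi=\overline{\varphi\psi}\,\varphi-\overline{\varphi^2}\,\psi\in\mathcal V.$$

Subtracting twice the second expression from the first gives $\overline{\varphi^2}\psi\in\mathcal V$. By polarization, $\overline{\varphi\chi}\,\psi\in\mathcal V$ for all $\varphi,\chi,\psi\in\mathcal V$.

*Step 4: density.* Let $\mathcal S$ be the set of continuous scalar functions $\alpha$ on $B$ with $\alpha\mathcal V\subset\mathcal V$. By Step 3,

$$\mathcal A=\{\alpha\mathbf 1+\varphi:\alpha\in\mathcal S,\ \varphi\in\mathcal V\}$$

is an algebra of continuous functions of the pair $(v,i)$. It contains the constants and is closed under averaging over $i$.

Suppose $\mathcal A$ does not separate $(v,i)$ from $(v',i')$, and write $z'$ for $z(v')$. Averaging $(z_0u)^2$ shows that $z_0=z_0'$. Note that $(z_0,\dots,z_k)$ determines $v$, because $v_0+\|v\|=1$.

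* If $z_0>0$, the averages of $z_0uz_j$, for all $u\in W$, give $z_j=z_j'$. Hence $v=v'$, and the functions $z_0u$ give $i=i'$.
* If $z_0=0$, regard $(z_1,\dots,z_k)$ as a $k\times C$ matrix. Every polynomial has the same average over the columns of $z$ as over those of $z'$, so the columns agree as multisets. Moreover, column $i$ of $z$ equals column $i'$ of $z'$. Hence $v'=\pi v\in\partial B$ and $i'=\pi(i)$ for some $\pi$.

In both cases, a boundary-symmetric map takes equal values at the two points. By the Stone–Weierstrass theorem, it is a uniform limit of elements of $\mathcal A$. Subtracting their averages makes it a uniform limit of elements of $\mathcal V$. $\square$

**Proof of Theorem 3.** Assume $\epsilon<1$. Lemma 4 gives a single gadget and vectors $x'_{a,l}$ such that

$$\|\theta(v)^Tx'_{a,l}-\varphi_{a,l}(v)\|_\infty\le\epsilon/2\quad\text{for all }a,l,v.$$

Append $C$ coordinates, with a neutral point at each new basis vector. The weights on these coordinates are zero. We may therefore write the one-hot label of cell $a$ into these coordinates of $x'_{a,l}$, which ensures (4). Add a neutral point at the origin as well. The gadget's objective with an intercept, $K_v(\theta,b)$, is then strictly convex, and $K_v(\theta,0)=G_v(\theta)$.

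Let $\nu_a$ put mass $(1-\epsilon/2)/T$ on each $x'_{a,l}$. Put its remaining mass on one point, chosen so that $\nu_a$ has mean zero. Let $\mu_a$ be the gadget's mass in cell $a$.

For small $t>0$, multiply all gadget masses by $t^6$. Fill the remaining mass $p_a-t^6\mu_a$ of each cell with $\nu_a$, with its features multiplied by $t^4$. Since each $\nu_a$ has mean zero and $\sum_ap_aq_a=0$, the objective is, up to a constant,

$$t^6K_v(\theta,b)+t^6\sum_a\mu_a\langle q_a,b\rangle+\sum_a(p_a-t^6\mu_a)\,n_a\int H(b+t^4\theta^Tx)\,d\nu_a. \tag{4}$$

Substitute $b=t^3\beta$ and divide by $t^6$. By Eq. (3), the result converges to

$$G_v(\theta)+\frac{n(v)}{2C}\|\beta\|^2,$$

uniformly on compact sets. By Lemma 3, Eq. (4) has a minimizer for small $t$, with $\theta\to\theta(v)$ and $b=o(t^3)$ uniformly in $v$. The minimizer is unique by strict convexity.

We need a sharper bound on $b$. Because $\nu_a$ has mean zero, Eq. (3) gives

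$$\int\nabla H(b+t^4\theta^Tx)\,d\nu_a=\frac bC+O(t^6).$$

Stationarity of Eq. (4) in $b$ now reads $n(v)b/C=O(t^6)$. Hence the score at $t^4x'_{a,l}$, divided by $\eta=t^4$, converges uniformly to $\theta(v)^Tx'_{a,l}$.

Fix $t$ so small that (2) and (3) hold with slack. To include the ridge, multiply all features by a large constant $M$. This is equivalent to using the coefficient $\rho/M^2$, so Lemma 3 preserves the conclusions. The same lemma lets us perturb the masses to rational values, keeping the cell totals and the equal division in (2). Repeating examples then gives an unweighted data set. $\square$

**Proof of Theorem 4.** Assume $\epsilon<1$. Let $\tilde r_a=\epsilon/4+(1-\epsilon/2)r_a$, which has the same symmetry as $r_a$ and lies within $\epsilon/4$ of it. Let $\Phi$ be the standard normal distribution function, and let $e(v)\in\mathbb R^{k+1}$ be the unit vector along $(v_0,v)$.

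By uniform convergence over halfspaces [18], there are points $\gamma_1,\dots,\gamma_T$ whose empirical measure is within $\epsilon/4$ of the standard Gaussian on every halfspace. The scalar scores

$$\varphi_{a,l}(v)=\Phi^{-1}(\tilde r_a(v))+\langle\gamma_l,e(v)\rangle$$

are continuous, and odd on $\partial B$. Apply Theorem 3 with accuracy $\epsilon/4$, which gives accuracy $\epsilon/2$ for scalar scores.

The point $x_{a,l}$ is accepted if $\varphi_{a,l}>\epsilon/2$ and rejected if $\varphi_{a,l}<-\epsilon/2$. The corresponding Gaussian acceptance probabilities are $\Phi(\Phi^{-1}(\tilde r_a)\mp\epsilon/2)$. They are within $\epsilon/4$ of $\tilde r_a$, since $\Phi'<1/2$. The remaining examples form at most a fraction $\epsilon/4$ of the cell. The four errors add to $\epsilon$. $\square$

**Proof of Theorem 5.** Babichenko [5] proves that there are constants $L$ and $\epsilon_0\in(0,1)$ with the following property. Given an $L$-Lipschitz map $Q:[0,1]^k\to[0,1]^k$ in the sup norm, a randomized algorithm needs $2^{\Omega(k)}$ evaluations in the worst case to find, with probability at least $1/2$, a point with $\|Q(z)-z\|_\infty\le\epsilon_0$.

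Let $\Pi$ be the coordinatewise projection onto the cube, and define

$$D(\lambda)=Q(\Pi\lambda)-\lambda,\qquad F=\frac D{2\max(1,\|D\|_\infty)}.$$

The map $F$ is $O(1)$-Lipschitz. It extends continuously to $B$, with the odd boundary values $-v/(2\|v\|_\infty)$. Apply Theorem 4 with rate $1/2$ for group 0, rate $1/2+F_j$ for group $j$, and accuracy $\min(\tau,\epsilon_0/8)$. These target rates are valid answers to the tuner, and each answer costs at most one evaluation of $Q$.

Set $\epsilon_1=\epsilon_0/4$. A successful output has $\|F\|_\infty\le\epsilon_0/2<1/2$, so it is finite and satisfies $\|D\|_\infty\le\epsilon_0$. Projection onto the cube cannot increase the distance to $Q(\Pi\lambda)$. Hence $\|Q(\Pi\lambda)-\Pi\lambda\|_\infty\le\epsilon_0$, and the tuner solves the fixed-point problem. $\square$

**Proof of Theorem 6.** Lemma 1 gives a boundary-symmetric $\Psi:B\to W^k$ with no zero. Set $\varphi_j=\Psi_j$ for $j\ge1$, and $\varphi_0=-\sum_j\Psi_j$. A non-zero vector of $W$ has a positive coordinate, so by compactness

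$$\gamma=\min_{v\in B}\sum_{s=0}^k\max_i\varphi_s(v)_i>0.$$

Apply Theorem 3 with equiprobable cells, $T=1$, the target $\varphi_s$ in every cell of group $s$, and accuracy $\epsilon'<\min\{\gamma/(2k+2),\,\epsilon/C\}$.

Fix $v$ and a rule following $f_v$. Let $R_{s,i}$ be the rate at which group $s$ receives class $i$. Since $\sum_s\varphi_s=0$, every class $i$ satisfies

$$\sum_s\big(\max\varphi_s-(\varphi_s)_i\big)\ge\gamma.$$

For some group this gap exceeds $2\epsilon'$, and none of that group's designated points receives class $i$. Thus $\min_sR_{s,i}\le\epsilon'$ for every $i$, and

$$1-C\epsilon'\le\sum_i\big(R_{0,i}-\min_sR_{s,i}\big)\le\sum_{j=1}^k\sum_i(R_{0,i}-R_{j,i})_+=\sum_{j=1}^k\mathrm{TV}(R_0,R_j).$$

This proves (1).

The classifier of Theorem 3(4) has error at most $\epsilon'$. It gives each class to each group at a rate of at least $(1-\epsilon')/C$, so all its total variation distances are at most $\epsilon'$. This proves (2). $\square$

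## D Merging Classes

**Proof of Theorem 7.** Let $A_j=\mathbb E[w_jx]$. By strong convexity, $\theta(\lambda)$ is unique and continuous. Stationarity of Eq. (2) gives

$$\rho\,\theta(\lambda)=-\sum_jA_j\lambda_j^T-\mathbb E\big[x\,(\sigma(f(x))-e_y)^T\big].$$

The last term is bounded. So $g_v$ extends continuously to $B$, and on the boundary

$$g_v(x)=\sum_j\omega_j(x)v_j,\qquad\omega_j(x)=-A_j^Tx.$$

If a fair rule follows $g_v$ for some $v\in\partial B$, we are done. Assume that none does.

For $2\le q\le C$, let $W_q$ be the zero-sum subspace of $\mathbb R^q$. For $\alpha\in[1,2]^q$, define $\Psi_{q,\alpha}:W_q^k\to W_q^k$ by

$$\Psi_{q,\alpha}(u)=\Delta\Big(\sigma\big(\log\alpha+\textstyle\sum_j\omega_ju_j\big)\Big),$$

where $\Delta$ uses the same functions $w_j$ for rules with $q$ outputs.

*The zeros are bounded, uniformly in $\alpha$.* Otherwise, Lemma 2 gives a unit vector $u\in W_q^k$ and a fair $q$-class rule following $\sum_j\omega_ju_j$. Extend each $u_j$ to $C$ coordinates by repeating its last entry, and give the new classes probability zero. Centering and normalizing the extended vectors does not change the argmax. We obtain a fair rule following $g_v$ for some $v\in\partial B$, contrary to our assumption.

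It follows that $\Psi_{q,\alpha}$ has a degree $d_q$ on all large spheres. By homotopy, $d_q$ does not depend on $\alpha$.

*The degree is odd.* The map $\Psi_{q,\mathbf 1}$ commutes with the transposition of the last two classes. For $q=2$, this transposition fixes no non-zero vector, so $d_2$ is odd by (F1).

For $q\ge3$, let $U\subset W_q^k$ be its fixed subspace. Let $I:W_{q-1}^k\to U$ repeat the last coordinate and then center. Let $S:U\to W_{q-1}^k$ add the last two coordinates. Both maps are linear isomorphisms, and

$$S\circ\Psi_{q,\mathbf 1}\circ I=\Psi_{q-1,(1,\dots,1,2)}.$$

The restriction of $\Psi_{q,\mathbf 1}$ to $U$ therefore has degree $\pm d_{q-1}$. By (F1), $d_q\equiv d_{q-1}\pmod 2$. Hence $d_C$ is odd.

*A root exists.* The continuous map $v\mapsto\Delta(\sigma(Ng_v))$ equals $\Psi_{C,\mathbf 1}(Nv)$ on $\partial B$. For large $N$ it has non-zero degree there, so it vanishes at some $v^N\in B$. Along a subsequence, $v^N\to v$ and $g_{v^N}\to g_v$ pointwise. Lemma 2 gives a fair rule following $g_v$. $\square$
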